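# The Landscape of Deep Matrix Factorization: Which Invariant Manifolds Have Uniformly Strict Saddles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Valavi, Liu and Ramadge showed that, for a product of two factors, the least Hessian eigenvalue has a uniform negative upper bound over the strict saddles on the balanced invariant manifold $\mathcal M_0$ of gradient flow. We treat any number $L$ of factors with a common inner dimension $k$, and every invariant manifold $\mathcal M_C$. We identify two explicit conditions on the extreme eigenvalues of the imbalance $C$. Each gives a uniform bound for every $m\times n$ matrix to be factorized. When $k<\min\{m,n\}$, no other manifold has this property. For three factors the conditions read: $C_1\succ0$, or $C_2\prec0$, or $C=0$. Our bounds are explicit, are exact on $\mathcal M_0$, and contain the two-factor theorem. For $L\ge3$ and any matrix of rank at least $k\ge2$, we also show that the uniform bound holds on $\mathcal M_0$ but fails for an open set of imbalances that accumulates at $0$.

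## 1 Introduction

Deep matrix factorization approximates a matrix $X$ by a product $W_L\cdots W_1$. It is the training problem of a linear neural network with whitened inputs, and a standard model for the effect of depth on optimization. The objective is non-convex. Guarantees for escaping its saddle points typically require a uniform amount of negative curvature [Ge et al., 2015], so one wants to know where such curvature is available.

For two factors, Baldi and Hornik [1989] showed that the critical points are global minima or saddles. Valavi et al. [2020a, Theorem 3.4] made this quantitative. Gradient flow conserves an imbalance $C$ between the factors [Arora et al., 2018, Du et al., 2018], and so stays on a set $\mathcal M_C$. They proved a uniform negative upper bound on the least Hessian eigenvalue at the strict saddles in $\mathcal M_0$. Valavi et al. [2020b] computed this eigenvalue exactly, and showed that no uniform bound holds over the whole parameter space.

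With three or more factors, some saddles have no negative curvature [Kawaguchi, 2016]. Bah et al. [2022] showed that a critical point is a strict saddle if its product is not a best approximation of its rank. Achour et al. [2024] classified strict and non-strict saddles by the ranks of partial products, for full-rank data with distinct singular values. These results determine the sign of the least eigenvalue at a given point. They do not give its size, or say which kinds of saddle lie on a given $\mathcal M_C$.

A separate line of work uses the imbalance to control trajectories. Chitour et al. [2018] and Bah et al. [2022] use it to prove boundedness. Min et al. [2023] and Al Mamun and Prapti [2026] use it to obtain singular value bounds and training rates.

This paper asks for which $L$ and $C$ the theorem of Valavi et al. remains true. Throughout, all inner dimensions equal $k$. The contributions are:

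1. **Explicit bounds at every depth** (Theorem 3.1). They reduce to those of Valavi et al. when $L=2$ and $C=0$. They are exact on $\mathcal M_0$ and for a family of scalar imbalances (Theorem 3.2).
2. **Failure near balance** (Theorem 3.3). Let $L\ge3$ and $\operatorname{rank}X\ge k\ge2$. If the imbalance matrices are indefinite and sufficiently small, there is no uniform bound on $\mathcal M_C$.
3. **A classification** (Theorem 3.4). Two explicit types of imbalance give a uniform bound for every $X\in\mathbb R^{m\times n}$. If $k<\min\{m,n\}$, these are the only ones, and the first type consists of exactly those $C$ for which $\mathcal M_C$ never contains a non-strict saddle.

## 2 Preliminaries

We write $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range, and $\mathrm{St}_{m,k}$ for the $m\times k$ matrices with orthonormal columns. The spectral norm is $\|\cdot\|_2$. Tuples of matrices carry the Frobenius inner product. Fix $X\in\mathbb R^{m\times n}$ of rank $r\ge1$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and full orthonormal systems of singular vectors $u_i,v_i$. We set $\sigma_i=0$ for $i>r$.

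### 2.1 Deep Matrix Factorization

Let $L\ge2$ and $W=(W_1,\dots,W_L)$. Here $W_1\in\mathbb R^{k\times n}$, $W_L\in\mathbb R^{m\times k}$, and $W_j\in\mathbb R^{k\times k}$ for the *interior* indices $1<j<L$. Put $W_{j:i}=W_j\cdots W_i$, with an empty product equal to the identity. Define

$$P=W_{L:1},\qquad M=W_{L-1:2},\qquad E=P-X,\qquad J(W)=\tfrac12\|E\|_F^2 .$$

The gradient and the second derivative in the direction $H=(H_1,\dots,H_L)$ are

$$\nabla_jJ(W)=W_{L:j+1}^TE\,W_{j-1:1}^T,\tag{1}$$

$$D^2J(W)[H]=\Big\|\sum_jW_{L:j+1}H_jW_{j-1:1}\Big\|_F^2+2\sum_{i<j}\langle E,\,W_{L:j+1}H_jW_{j-1:i+1}H_iW_{i-1:1}\rangle .\tag{2}$$

At a critical point, the cases $j=1$ and $j=L$ of (1) give

$$M^TW_L^TE=0,\qquad EW_1^TM^T=0,\qquad\text{and hence}\qquad P^TE=0,\qquad EP^T=0.\tag{3}$$

So compact SVDs of $P$ and $-E$ together form a compact SVD of $X$. Let $q=\operatorname{rank}P$, let $\lambda_1\ge\dots\ge\lambda_q$ be the nonzero singular values of $P$, and put $\sigma=\|E\|_2$. Thus $\sigma$ is the largest singular value of $X$ that $P$ omits.

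Following Valavi et al., we call the critical point *maximal* if $\lambda_i=\sigma_i$ for all $i\le q$. Equivalently, $q=0$ or $\sigma\le\lambda_q$. By the Eckart–Young theorem, the global minima are the maximal points with $q=\min\{k,r\}$. We call every other critical point a *saddle*. Set

$$\gamma(W)=\max\{0,\,-\lambda_{\min}(\nabla^2J(W))\}.$$

A saddle is *strict* if $\gamma(W)>0$, and *non-strict* otherwise.

### 2.2 The Invariant Manifolds

For a tuple $C=(C_1,\dots,C_{L-1})$ of symmetric $k\times k$ matrices, let

$$\mathcal M_C=\{W:\ W_{j+1}^TW_{j+1}-W_jW_j^T=C_j\ \text{ for }1\le j<L\}.$$

These sets are invariant under gradient flow. We keep the customary name "manifold", although they can have singular points. We say that $\mathcal M_C$ has a *uniform bound* for $X$ if there is $\gamma_0>0$ such that $\gamma(W)\ge\gamma_0$ at every strict saddle in $\mathcal M_C$.

Let $c_j^-$ and $c_j^+$ be the least and greatest eigenvalues of $C_j$. For $1\le j\le L$ define

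$$a_j=\sum_{i<j}c_i^-,\qquad b_j=-\sum_{i\ge j}c_i^+,\qquad \kappa=\sum_i\|C_i\|_2 .$$

In particular $a_1=b_L=0$. Let $\mathcal A$ and $\mathcal B$ be the sets of indices at which $a$ and $b$, respectively, attain their minima.

**Definition 2.1.** The imbalance $C$ is of

- *type I* if $\max\{a_j,b_j\}>0$ for every interior index $j$;
- *type II* if $|\mathcal A\cap\mathcal B|\ge3$.

The types are mutually exclusive, because $a_j\le0$ and $b_j\le0$ on $\mathcal A\cap\mathcal B$. For $L=2$, every $C$ is of type I. For $L\ge3$, $C=0$ is of type II. For $L=3$, type I means that $C_1\succ0$ or $C_2\prec0$, and type II means that $C=0$.

For $s\ge0$, let $\xi(s)\ge-\min_j a_j$ and $\eta(s)\ge-\min_j b_j$ be the unique solutions of

$$\prod_{j=1}^L(\xi(s)+a_j)=s^2,\qquad \prod_{j=1}^L(\eta(s)+b_j)=s^2 .\tag{4}$$

Both functions are nonnegative, increasing, and at most $s^{2/L}+\kappa$. For $C$ of type I we also put

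$$\mu=\prod_{1<j<L}\max\{a_j,b_j\}^{1/2}>0,\qquad \omega=\max\{-a_L,-b_1\}\in[0,\kappa].$$

We often use *transposition*, which replaces $(W_1,\dots,W_L)$ by $(W_L^T,\dots,W_1^T)$ and $X$ by $X^T$. It preserves $J$ and $\gamma$, replaces $C_j$ by $-C_{L-j}$, and exchanges $a_j$ with $b_{L+1-j}$. It therefore exchanges $\xi$ with $\eta$, and preserves $\mu$, $\omega$ and the two types.

## 3 Landscape Analysis

We first reduce the curvature at a critical point to an inequality between two vectors in $\mathbb R^k$. We then examine what the imbalance forces on the factors and what freedom it leaves. The former yields the bounds, and the latter yields the examples needed for the classification.

### 3.1 Curvature at a Critical Point

Call $W$ *separated* if $W_L^TE=0$ and $EW_1^T=0$. By (1), a separated point is critical. By (3), a critical point with $M$ invertible is separated. For $\gamma\ge0$, consider the condition

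$$\sigma^2(g^TMh)^2\le\big(\|W_1^TM^Tg\|^2+\gamma\|g\|^2\big)\big(\|W_LMh\|^2+\gamma\|h\|^2\big)\quad\text{for all }g,h\in\mathbb R^k.\tag{5}$$

**Lemma 3.1.** Let $W$ be a critical point.

(a) Condition (5) holds with $\gamma=\gamma(W)$.

(b) If $W$ is separated, then $\gamma(W)$ is the least $\gamma\ge0$ for which (5) holds.

(c) If $W$ is separated and maximal, and $\operatorname{rank}M=q$, then $\gamma(W)=0$.

*Proof.* (a) We may assume $\sigma>0$. Take unit vectors $u,v$ with $Ev=-\sigma u$. By (3), $u^TW_LM=0$. Let $H_L=ug^T$, $H_1=hv^T$, and $H_j=0$ otherwise. The two summands inside the norm in (2) are orthogonal, so

$$D^2J(W)[H]=\|W_1^TM^Tg\|^2+\|W_LMh\|^2-2\sigma g^TMh .$$

This is at least $-\gamma(W)(\|g\|^2+\|h\|^2)$. Replace $g$ by $sg$ and take the discriminant in $s$ to obtain (5).

(b) Suppose (5) holds, and let $H$ be arbitrary. Write a compact SVD $-E=\sum_ls_ly_lz_l^T$, and put $g_l=H_L^Ty_l$ and $h_l=H_1z_l$. Let $D$ be the matrix inside the norm in (2). Since $W_L^Ty_l=0$ and $W_1z_l=0$,

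$$y_l^TD=g_l^TMW_1,\qquad Dz_l=W_LMh_l,\qquad y_l^TDz_{l'}=0 .$$

Hence $\|D\|_F^2\ge\sum_l(\|W_1^TM^Tg_l\|^2+\|W_LMh_l\|^2)$. Also $\|H\|_F^2\ge\sum_l(\|g_l\|^2+\|h_l\|^2)$. In the second sum of (2), only $(i,j)=(1,L)$ contributes. Therefore

$$D^2J(W)[H]+\gamma\|H\|_F^2\ge\sum_l\Big(\|W_1^TM^Tg_l\|^2+\gamma\|g_l\|^2+\|W_LMh_l\|^2+\gamma\|h_l\|^2-2s_lg_l^TMh_l\Big).$$

Each summand is nonnegative by (5), the bound $s_l\le\sigma$, and the AM–GM inequality. So $\gamma(W)\le\gamma$, and (a) completes the proof.

(c) The rank assumption gives $\mathcal R(MW_1)=\mathcal R(M)$ and $\mathcal N(MW_1)=\mathcal N(P)$. So for each $h$ there is $x\in\mathcal N(P)^\perp$ with $Mh=MW_1x$. Maximality gives $\sigma\|x\|\le\|Px\|=\|W_LMh\|$. Since $|g^TMh|\le\|W_1^TM^Tg\|\,\|x\|$, condition (5) holds with $\gamma=0$. ∎

The next lemma detects negative curvature at points that need not be separated. It and Lemma 3.1(c) are versions of the rank criterion of Achour et al. [2024]. We prove them directly because our $X$ can be rank deficient or have repeated singular values.

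**Lemma 3.2.** Suppose $E=-\sigma uv^T$ with $\sigma>0$ and unit vectors $u,v$. Suppose that for some $\alpha<\beta$,

$$x:=W_{\alpha-1:1}v\ne0,\qquad W_\alpha x=0,\qquad y:=W_{L:\beta+1}^Tu\ne0,\qquad W_\beta^Ty=0 .$$

Put $K=W_{\beta-1:\alpha+1}$. If $W_{\beta-1:1}$ or $W_{L:\alpha+1}$ has smaller rank than $K$, then $W$ is a strict saddle.

*Proof.* The gradient (1) vanishes for $j>\alpha$ and for $j<\beta$, so $W$ is critical. By transposition, assume that $W_{\beta-1:1}=KW_{\alpha:1}$ has smaller rank than $K$. Choose $g$ with $g^TW_{\beta-1:1}=0$ and $h:=K^Tg\ne0$. Let $H_\alpha=hx^T$, $H_\beta=s\,yg^T$, and $H_j=0$ otherwise. The first term of (2) does not depend on $s$. The second equals $-2s\sigma\|x\|^2\|y\|^2\|h\|^2$. So (2) is negative for large $s$. ∎

### 3.2 The Factors on $\mathcal M_C$

The imbalance limits how much the stretch of a vector can decrease from one factor to the next. Part (a) below is the familiar use of Weyl's inequality in this setting (cf. Min et al. [2023]). Part (e) goes back to Chitour et al. [2018] and Bah et al. [2022].

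**Lemma 3.3.** Let $W\in\mathcal M_C$.

(a) If $C$ is of type I, then $M$ is invertible and $\|M^{-1}\|_2\le1/\mu$.

(b) Let $x$ be a unit vector and $s=\|W_px\|^2$. If $s+a_j-a_p>0$ for all $j\ge p$, then
$$\|W_{L:p}x\|^2\ge\prod_{j\ge p}(s+a_j-a_p).$$

(c) For unit vectors $v$ and $u$, we have $\|W_1v\|^2\le\xi(\|Pv\|)$ and $\|W_L^Tu\|^2\le\eta(\|P^Tu\|)$.

(d) If $p\in\mathcal A$, then $\mathcal N(W_{L:p})=\mathcal N(W_p)$. If $p\in\mathcal B$, then $\mathcal R(W_{p:1})=\mathcal R(W_p)$.

(e) The points of $\mathcal M_C$ with a given product $P$ form a compact set.

*Proof.* (a) Let $t_j\ge0$ be the least eigenvalue of $W_jW_j^T$ for $j<L$, and of $W_j^TW_j$ for $j>1$. The two definitions agree at interior indices. Weyl's inequality gives $c_j^-\le t_{j+1}-t_j\le c_j^+$. Hence $t_j\ge\max\{a_j,b_j\}$. Multiply over the interior indices.

(b) Put $x_{p-1}=x$, $x_j=W_jx_{j-1}$, and $\rho_j=\|x_j\|^2/\|x_{j-1}\|^2$. Suppose $x_j\ne0$ and $j<L$. Cauchy–Schwarz applied to $\|x_j\|^2=x_{j-1}^TW_j^Tx_j$ gives $\|W_j^Tx_j\|^2\ge\rho_j\|x_j\|^2$. Thus

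$$\rho_{j+1}=\frac{\|W_j^Tx_j\|^2+x_j^TC_jx_j}{\|x_j\|^2}\ \ge\ \rho_j+c_j^- .\tag{6}$$

By induction, $\rho_j\ge s+a_j-a_p>0$ for all $j\ge p$. Multiply these inequalities.

(c) Let $s=\|W_1v\|^2$. If $s\le-\min_ja_j$, the first claim is immediate. Otherwise apply (b) with $p=1$ and compare with (4). The second claim follows by transposition.

(d) If $p\in\mathcal A$ and $W_px\ne0$, then (b) gives $W_{L:p}x\ne0$. Transposition gives the other claim.

(e) The set is closed. It is bounded because $\|W_1\|_2^2\le\xi(\|P\|_2)$ and $\|W_{j+1}\|_F^2=\|W_j\|_F^2+\operatorname{trace}C_j$. ∎

We now construct points of $\mathcal M_C$. Suppose that $k\times k$ matrices $Y_1,\dots,Y_L$ satisfy

$$Y_{j+1}^TY_{j+1}-Y_jY_j^T=C_j,\qquad 1\le j<L.\tag{7}$$

Then for $U\in\mathrm{St}_{m,k}$ and $V\in\mathrm{St}_{n,k}$,

$$W=(Y_1V^T,\ Y_2,\ \dots,\ Y_{L-1},\ UY_L)\in\mathcal M_C .\tag{8}$$

An orthogonal change of basis in each inner space is an isometry that preserves $J$. It conjugates the $C_j$ independently. In constructions we may therefore assume that each $C_j$ is diagonal, with its entries in any order we choose.

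Define the convex set of *profiles*

$$T=\{t\in\mathbb R^L:\ t_j\ge0,\ \ c_j^-\le t_{j+1}-t_j\le c_j^+\}.$$

It is closed under coordinatewise minima. When the $C_j$ are diagonal, we obtain diagonal solutions of (7) as follows. For each coordinate $i$, choose a profile $t$ with $t_{j+1}-t_j=(C_j)_{ii}$, and set $(Y_j)_{ii}=\sqrt{t_j}$. For any $s>0$, shifting $t$ by a constant achieves $\prod_jt_j=s^2$. We then say that coordinate $i$ *carries* $s$.

Diagonal solutions only realize profiles whose increments are eigenvalues of the $C_j$. The next lemma realizes every profile that has a zero.

**Lemma 3.4.** Let $t\in T$ with $\min_jt_j=0$. Suppose $r\ge k-1$ and $\sigma_1>(5\kappa)^{L/2}$. Then (7) has a solution such that

- $Y_{L:1}=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1},0)$;
- $\sqrt{t_j}$ is a singular value of $Y_j$;
- $Y_j$ is invertible whenever $t_j>0$.

*Proof.* For $k=1$, take $Y_j=\sqrt{t_j}$. For $k\ge2$, make each $C_j$ diagonal with leading block $\hat C_j=\operatorname{diag}(c_j^+,c_j^-)$. Let the other $k-2$ coordinates carry $\sigma_2,\dots,\sigma_{k-1}$. It remains to construct the leading $2\times2$ blocks $Z_j$.

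For a parameter $\tau>4\kappa$, set

$$\tau_1=\tau,\qquad \tau_{j+1}=\tau_j+c_j^++c_j^--(t_{j+1}-t_j).$$

The increments of $(\tau_j)$ lie in $[c_j^-,c_j^+]$, so $|\tau_j-\tau|\le\kappa$. Since $t$ has a zero, $t_j\le\kappa$ for all $j$. Hence $\tau_j-t_j>2\kappa\ge c_i^+-c_i^-$ for all $i,j$.

For $j<L$ let

$$G_j=t_jI+(\tau_j-t_j)ww^T,\qquad w=(\cos\psi_j,\sin\psi_j)^T .$$

The least eigenvalue of $G_j+\hat C_j$ is $t_j+c_j^-$ at $\psi_j=0$, and $t_j+c_j^+$ at $\psi_j=\pi/2$. So it equals $t_{j+1}$ for some $\psi_j\in[0,\pi/2]$. By taking traces, the other eigenvalue is $\tau_{j+1}$.

The angle can be chosen continuously in $\tau$. If $c_j^+=c_j^-$, take $\psi_j=0$. Otherwise $\det(G_j+\hat C_j)$ is affine in $\sin^2\psi_j$ with nonzero slope $(\tau_j-t_j)(c_j^+-c_j^-)$. The equation $\det(G_j+\hat C_j)=t_{j+1}\tau_{j+1}$ then determines $\psi_j$ continuously.

For $j<L-1$, the matrices $G_j+\hat C_j$ and $G_{j+1}$ have the same two distinct eigenvalues. So there are rotations $R_j$, continuous on the interval $\tau>4\kappa$, with $R_j(G_j+\hat C_j)R_j^T=G_{j+1}$. Put $R_{L-1}=I$ and

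$$Z_1=G_1^{1/2},\qquad Z_{j+1}=R_j(G_j+\hat C_j)^{1/2}.$$

Then $Z_jZ_j^T=G_j$ and $Z_{j+1}^TZ_{j+1}=G_j+\hat C_j$ for $j<L$, as (7) requires. The squared singular values of $Z_j$ are $\tau_j>0$ and $t_j$.

The product $Z_{L:1}$ is singular, and its spectral norm is continuous in $\tau$. This norm is at most $(\tau+\kappa)^{L/2}$, so it is below $\sigma_1$ for $\tau$ near $4\kappa$. It tends to infinity with $\tau$, because Lemma 3.3(c) applied to the blocks gives $\tau\le\xi(\|Z_{L:1}\|_2)$. Choose $\tau$ so that the norm is $\sigma_1$.

Finally, multiply $Y_1$ on the right and $Y_L$ on the left by orthogonal matrices to put $Y_{L:1}$ in the stated form. This preserves (7). ∎

### 3.3 Bounds on the Least Eigenvalue

The following bounds hold for all $m,n,k$ and all $L\ge2$.

**Theorem 3.1.** Let $W\in\mathcal M_C$ be a critical point and $\gamma=\gamma(W)$.

(a) For every $C$ and every nonzero singular value $\lambda$ of $P$,

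$$\sigma^2\lambda^2\le\big(\lambda^2+\gamma\,\xi(\lambda)\big)\big(\lambda^2+\gamma\,\eta(\lambda)\big).\tag{9}$$

In particular, if $\lambda<\sigma$, then $W$ is a strict saddle and

$$\lambda_{\min}(\nabla^2J(W))\le-\frac{\lambda(\sigma-\lambda)}{\max\{\xi(\lambda),\eta(\lambda)\}}.\tag{10}$$

(b) If $C$ is of type I and $q<k$, then

$$\sigma^2\le\gamma\omega+\gamma^2/\mu^2 .\tag{11}$$

(c) If $C$ is of type I and $q=k$, then

$$\sigma^2-\lambda_k^2\le\gamma\big(\xi(\lambda_k)+\eta(\sigma)\big)+\gamma^2/\mu^2 .\tag{12}$$

*Proof.* Each part applies (5) to a suitable pair $g,h$.

(a) Let $u,v$ be singular vectors of $P$ for $\lambda$. Take $g=W_L^Tu$ and $h=W_1v$. Then

$$g^TMh=\|W_1^TM^Tg\|=\|W_LMh\|=\lambda .$$

Lemma 3.3(c) gives $\|h\|^2\le\xi(\lambda)$ and $\|g\|^2\le\eta(\lambda)$. This proves (9). For (10), replace both $\xi$ and $\eta$ by their maximum and take square roots.

(b) Since $M$ is invertible and $q<k$, one of $W_1$ and $W_L$ has rank less than $k$. By transposition, assume it is $W_L$. Choose a unit vector $h$ with $W_LMh=0$.

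Put $x_j=W_{j:2}h$ for $j\ge1$, and define $\rho_2,\dots,\rho_L$ as in the proof of Lemma 3.3(b). The vectors $x_1,\dots,x_{L-1}$ are nonzero, and $\rho_L=0$. Also

$$\rho_2=\|W_1^Th\|^2+h^TC_1h\ge\|W_1^Th\|^2+c_1^- .$$

Applying (6) for $2\le j<L$ gives $0=\rho_L\ge\|W_1^Th\|^2+a_L$. Hence $\|W_1^Th\|^2\le\omega$.

Now take $g=M^{-T}h$. Then $g^TMh=1$ and $\|g\|\le1/\mu$. Condition (5) gives $\sigma^2\le(\omega+\gamma/\mu^2)\gamma$.

(c) We absorb one occurrence of $\gamma$ in (5) into the last factor. Put

$$\tilde W_L=\begin{bmatrix}W_L\\ \sqrt\gamma\,M^{-1}\end{bmatrix},\qquad \tilde P=\tilde W_LMW_1=\begin{bmatrix}P\\ \sqrt\gamma\,W_1\end{bmatrix}.$$

Replacing $W_L$ by $\tilde W_L$ adds $\gamma(MM^T)^{-1}$ to $C_{L-1}$. This lowers $b_1,\dots,b_{L-1}$ by a common amount $e\in[0,\gamma/\mu^2]$. Evaluating the modified product in (4) at $\eta(s)+e$ shows that the modified function satisfies

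$$\tilde\eta(s)\le\eta(s)+\gamma/\mu^2 .$$

Because $q=k$, the matrices $P$, $W_1$ and $\tilde P$ have the same null space. Let $\tilde\lambda$ be the least nonzero singular value of $\tilde P$. Testing $\tilde P$ on a right singular vector $v$ of $P$ for $\lambda_k$ gives

$$\tilde\lambda^2\le\lambda_k^2+\gamma\|W_1v\|^2\le\lambda_k^2+\gamma\,\xi(\lambda_k).\tag{13}$$

If $\tilde\lambda\ge\sigma$, this proves (12). Otherwise let $\tilde u,\tilde v$ be singular vectors of $\tilde P$ for $\tilde\lambda$. Take $g=\tilde W_L^T\tilde u$ and $h=W_1\tilde v$. Then

$$g^TMh=\|W_1^TM^Tg\|=\tilde\lambda,\qquad \|W_LMh\|^2+\gamma\|h\|^2=\tilde\lambda^2 .$$

So (5) reads $\sigma^2\le\tilde\lambda^2+\gamma\|g\|^2$. Lemma 3.3(c), applied to the modified factors, gives $\|g\|^2\le\tilde\eta(\tilde\lambda)\le\eta(\sigma)+\gamma/\mu^2$. Combining this with (13) proves (12). ∎

For $L=2$ and $C=0$ we have $\xi(s)=\eta(s)=s$, $\mu=1$ and $\omega=0$. Then (10) becomes $\gamma\ge\sigma-\lambda$ and (11) becomes $\gamma\ge\sigma$. These are the bounds in parts (a) and (b) of Valavi et al. [2020a, Theorem 3.4].

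Unlike (10), the bound (12) does not degenerate as $\lambda_k\to0$. It yields a constant that involves only two singular values of $X$.

**Corollary 3.1.** Let $C$ be of type I. Put $\ell=\min\{k,r\}$ and suppose $\Delta=\sigma_\ell^2-\sigma_{\ell+1}^2>0$. Then every saddle in $\mathcal M_C$ satisfies

$$\lambda_{\min}(\nabla^2J(W))\le-\left(\frac{2(\sigma_\ell^{2/L}+\kappa)}{\Delta}+\frac1{\mu\sqrt\Delta}\right)^{-1}.$$

*Proof.* At a saddle, $\sigma\ge\sigma_\ell$. If $q=k$, then also $\ell=k$ and $\lambda_k\le\sigma_{\ell+1}$. So (11) or (12) gives

$$1\le\gamma\,\frac{2(\sigma^{2/L}+\kappa)}{\sigma^2-\sigma_{\ell+1}^2}+\frac{\gamma^2}{\mu^2(\sigma^2-\sigma_{\ell+1}^2)} .$$

Both coefficients decrease in $\sigma$, so we may replace $\sigma$ by $\sigma_\ell$. For $x,y>0$, the inequality $1\le\gamma x+\gamma^2y$ implies $\gamma\ge1/(x+\sqrt y)$. ∎

We next examine how much Theorem 3.1 loses.

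**Theorem 3.2.**

(a) Suppose that each $C_j$ is a multiple of the identity, and that $C$ is of type I or $C=0$. At every critical point in $\mathcal M_C$, $\gamma(W)$ is the least $\gamma\ge0$ that satisfies all applicable instances of (9) and (11). In particular, on $\mathcal M_0$ with $L\ge3$,

$$\gamma(W)=\max\big(\{0\}\cup\{\lambda_i^{1-2/L}(\sigma-\lambda_i):\ 1\le i\le q\}\big).$$

(b) Let $C$ be arbitrary and suppose $\sigma_k>\sigma_{k+1}>0$. Then $\mathcal M_C$ contains a strict saddle with $\sigma=\sigma_k$ and $\lambda:=\lambda_k=\sigma_{k+1}$ at which

$$\gamma(W)\le\frac{\sigma^2-\lambda^2}{\max\{\xi(\lambda),\eta(\lambda)\}} .$$

At this point (10) is accurate to within the factor $1+\sigma_k/\sigma_{k+1}$.

*Proof.* (a) The point is separated. For type I this follows from Lemma 3.3(a). For $C=0$ it follows from (3) and Lemma 3.3(d) with $p=1$ and $p=L$. By Lemma 3.1(b), it suffices to determine when (5) holds.

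Put $G=W_1W_1^T$ and $\pi(x)=\prod_{1<j<L}(x+a_j)$. Induction on $j$, using the equations of $\mathcal M_C$, gives $W_{j+1}^TW_{j+1}W_{j:2}=W_{j:2}(G+a_{j+1}I)$. Hence

$$M^TM=\pi(G),\qquad M^TW_L^TW_LM=\pi(G)(G+a_LI).$$

Write $M=O\,\pi(G)^{1/2}$ with $O$ orthogonal, and replace $g$ by $Og$. All matrices in (5) are now functions of $G$. By Cauchy–Schwarz in an eigenbasis of $G$, (5) is equivalent to

$$\sigma^2\pi(x)\le\big(x\pi(x)+\gamma\big)\big((x+a_L)\pi(x)+\gamma\big)\quad\text{for each eigenvalue }x\text{ of }G.\tag{14}$$

Each $x+a_j$ is an eigenvalue of a Gram matrix of $W_j$, and so is nonnegative. The nonzero products $\prod_j(x+a_j)$ are the numbers $\lambda_i^2$. A zero product occurs exactly when $q<k$. Note also that $b_j=a_j-a_L$. There are three cases.

- The product is $\lambda^2>0$. Then $x=\xi(\lambda)$ and $x+a_L=\eta(\lambda)$. Multiplying (14) by $\xi(\lambda)\eta(\lambda)$ gives (9).
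- The product is zero and $C$ is of type I. Then $\pi(x)>0$, so $x=\max\{0,-a_L\}$. It follows that $\pi(x)=\mu^2$ and $\{x,x+a_L\}=\{0,\omega\}$. So (14) is (11).
- The product is zero, $C=0$ and $L\ge3$. Then $\pi(x)=0$, and (14) imposes no condition.

(b) Use a diagonal solution of (7) in which the coordinates carry $\sigma_1,\dots,\sigma_{k-1},\sigma_{k+1}$. Take the corresponding singular vectors as the columns of $U$ and $V$ in (8). The point is separated and $\sigma=\sigma_k$.

As in (a), condition (5) decouples. A coordinate with profile $t$ that carries $s$ contributes the condition

$$\sigma^2\le s^2+\gamma(t_1+t_L)+\gamma^2\Big/\prod_{1<j<L}t_j .$$

This is automatic for the first $k-1$ coordinates. For the last coordinate, choosing $(C_j)_{kk}=c_j^-$ for all $j$ gives $t_1=\xi(\lambda)$. Choosing $(C_j)_{kk}=c_j^+$ for all $j$ gives $t_L=\eta(\lambda)$. Take the choice with the larger value and apply Lemma 3.1(b). The point is a strict saddle by (10). ∎

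### 3.4 The Manifolds with a Uniform Bound

For two factors, Valavi et al. [2020a] argued that the properties of $\mathcal M_0$ should deteriorate gradually as $C$ moves away from zero. Theorem 3.1 supports this for $L=2$, where every $C$ is of type I and the bounds are continuous in $C$. Deeper products behave differently.

**Theorem 3.3.** Let $L\ge3$ and $r\ge k\ge2$. Suppose that $c_j^-<0<c_j^+$ for every $j$, and that $5\kappa<\sigma_1^{2/L}$. Then $\mathcal M_C$ contains a sequence of strict saddles that converges to a non-strict saddle. Hence $\mathcal M_C$ has no uniform bound for $X$.

*Proof.* For small $\varepsilon>0$, the vector $t=(0,\varepsilon,\dots,\varepsilon,0)$ is a profile. Apply Lemma 3.4, and form (8) with $U=[u_1,\dots,u_k]$ and $V=[v_1,\dots,v_k]$. Then $P=\sum_{i<k}\sigma_iu_iv_i^T$ and $\sigma=\sigma_k>0$.

The matrix $Y_1$ is singular, and its null space lies in $\mathcal N(Y_{L:1})=\operatorname{span}(e_k)$. So $Y_1e_k=0$, and likewise $Y_L^Te_k=0$. Thus $W$ is separated.

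The matrix $M$ is invertible and $W_1$ has rank $k-1$. Choose $g\ne0$ with $W_1^TM^Tg=0$, and let $h=M^Tg$. This pair violates (5) at $\gamma=0$, so $W$ is a strict saddle.

By Lemma 3.3(e), these points converge along some sequence $\varepsilon\to0$. The limit lies in $\mathcal M_C$, has the same product, and is separated and maximal. Its interior factors are singular, so $\operatorname{rank}M=k-1=q$. By Lemma 3.1(c), $\gamma=0$ at the limit. The limit is a saddle because $q<\min\{k,r\}$. Continuity of $\gamma$ gives the last claim. ∎

The imbalances in Theorem 3.3 form an open set whose closure contains $0$. We now give the classification.

**Theorem 3.4.** Let $L\ge2$.

(a) If $C$ is of type I, then for every $X$, all saddles in $\mathcal M_C$ are strict, and $\mathcal M_C$ has a uniform bound.

(b) If $C$ is of type II, then for every $X$, the strict saddles in $\mathcal M_C$ are exactly its non-maximal critical points, and $\mathcal M_C$ has a uniform bound.

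(c) If $C$ is of neither type and $k<\min\{m,n\}$, then for some $X\in\mathbb R^{m\times n}$, a sequence of strict saddles in $\mathcal M_C$ converges to a non-strict saddle.

Consequently, for $k<\min\{m,n\}$:

- $\mathcal M_C$ has a uniform bound for every $X$ if and only if $C$ is of type I or type II;
- all saddles in $\mathcal M_C$ are strict for every $X$ if and only if $C$ is of type I.

*Proof.* (a) At a non-maximal critical point, (10) applies with $\lambda=\lambda_q$. At a maximal saddle we have $q<k$ and $\sigma>0$, so (11) applies. Both give a positive lower bound on $\gamma(W)$. For fixed $X$ and $C$, these bounds take finitely many values.

(b) By (10), it suffices to show that $\gamma(W)=0$ at each maximal critical point. Choose $p<p'<p''$ in $\mathcal A\cap\mathcal B$, and group the factors as

$$F(W)=(F_1,F_2,F_3)=(W_{p'-1:1},\ W_{p'},\ W_{L:p'+1}).$$

We apply Lemma 3.3(d) at each of the three indices.

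- At $p$ it gives $\mathcal N(P)=\mathcal N(W_{p:1})$. By (3), $W_{p:1}E^T=0$, so $EF_1^T=0$.
- At $p''$ it gives $\mathcal R(P)=\mathcal R(W_{L:p''})$. By (3), $W_{L:p''}^TE=0$, so $F_3^TE=0$.
- At $p'$ it gives $\mathcal R(F_2F_1)=\mathcal R(F_2)$ and $\mathcal N(F_3F_2)=\mathcal N(F_2)$. So $\operatorname{rank}F_2=\operatorname{rank}P$.

Let $J_3$ be the three-factor objective. Then $F(W)$ is a separated, maximal critical point of $J_3$. Its Hessian is positive semidefinite by Lemma 3.1(c). Since $J=J_3\circ F$ and $\nabla J_3(F(W))=0$, the chain rule gives

$$D^2J(W)[H]=D^2J_3(F(W))\big[DF(W)[H]\big]\ge0 .$$

(c) We distinguish two cases.

**Case 1: some profile $t^*$ has exactly one or two zeros.**

Since $C$ is not of type I, there is an interior index $i$ with $a_i\le0$ and $b_i\le0$. Define $s_j=a_j-a_i$ for $j\le i$, and $s_j=b_j-b_i$ for $j\ge i$. Then $s_i=0$ and $s_1,s_L\ge0$. So $t^\circ=s-\min_js_j$ is a profile with an interior zero. For $0\le\varepsilon\le1$ let

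$$t^\varepsilon=(1-\varepsilon)\min\{t^\circ,t^*\}+\varepsilon t^*\in T .$$

For $\varepsilon>0$, its zero set is the zero set $\mathcal Z$ of $t^*$. The profile $t^0$ has an interior zero.

Choose $\alpha<\beta$ as follows. If $|\mathcal Z|=2$, use its two elements. If $\mathcal Z=\{p\}$ with $p<L$, use $(p,L)$. If $\mathcal Z=\{L\}$, use $(1,L)$. Put $\theta=\varepsilon$ if $\alpha\in\mathcal Z$, and $\theta=0$ otherwise. Define $\phi$ from $\beta$ in the same way.

Let $X$ be any matrix of rank $k$ with $\sigma_1>(5\kappa)^{L/2}$. For $\varepsilon>0$, apply Lemma 3.4 to $t^\varepsilon$ and form (8) with

$$V=[v_1,\dots,v_{k-1},\ v_{k+1}\cos\theta+v_k\sin\theta],\qquad U=[u_1,\dots,u_{k-1},\ u_{k+1}\cos\phi+u_k\sin\phi].$$

Then $E=-\sigma_ku_kv_k^T$ and $V^Tv_k=e_k\sin\theta$.

We check the hypotheses of Lemma 3.2. If $\alpha\in\mathcal Z$, then $Y_{\alpha-1:1}$ is invertible and $Y_{\alpha:1}$ is singular. The null space of $Y_{\alpha:1}$ lies in $\mathcal N(Y_{L:1})$, so it is $\operatorname{span}(e_k)$. Hence $W_{\alpha-1:1}v_k\ne0$ and $W_{\alpha:1}v_k=0$. If $\alpha\notin\mathcal Z$, then $\alpha=1$ and $\theta=0$, and the same conclusions hold. The conditions on $u_k$ and $\beta$ follow in the same way.

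No zero of $t^\varepsilon$ lies strictly between $\alpha$ and $\beta$, so $K=W_{\beta-1:\alpha+1}$ has rank $k$. At least one of $W_\alpha$ and $W_\beta$ has rank less than $k$. By Lemma 3.2, $W$ is a strict saddle.

By Lemma 3.3(e), we may pass to a limit along a sequence $\varepsilon\to0$. The limit satisfies $W_1v_k=0$ and $W_L^Tu_k=0$, so it is separated. It is maximal with $q=k-1<\min\{k,r\}$. Since $t^0$ has an interior zero, $\operatorname{rank}M=k-1$. By Lemma 3.1(c), the limit is a non-strict saddle.

**Case 2: no profile has exactly one or two zeros.**

The profiles $t^a=a-\min_ja_j$ and $t^b=b-\min_jb_j$ have zero sets $\mathcal A$ and $\mathcal B$. So both sets have at least three elements, and each contains an interior index. The profile $(t^a+t^b)/2$ has zero set $\mathcal A\cap\mathcal B$. Since $C$ is not of type II, this set has at most two elements, and is therefore empty. In particular $k\ge2$, because $b-a$ is constant when $k=1$.

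The sequence $b_j-a_j$ is nondecreasing. If $i\in\mathcal A$ and $j\in\mathcal B$ satisfied $i\le j$, then $0\ge b_j-b_i\ge a_j-a_i\ge0$. This would put $j$ in $\mathcal A\cap\mathcal B$. Hence

$$\max\mathcal B<\alpha:=\min\mathcal A\le L-2 .$$

Let $X$ be any matrix of rank $k-1$. Take a diagonal solution of (7) in which the first $k-2$ coordinates carry $\sigma_1,\dots,\sigma_{k-2}$, coordinate $k-1$ has profile $t^a$, and coordinate $k$ has profile $t^b$. Form (8) with

$$U=[u_1,\dots,u_{k-2},\,u_k,\,u_{k+1}],\qquad V=[v_1,\dots,v_{k-2},\ v_k\cos\varepsilon+v_{k-1}\sin\varepsilon,\ v_{k+1}].$$

Then $q=k-2$ and $E=-\sigma_{k-1}u_{k-1}v_{k-1}^T$.

Let $0<\varepsilon\le1$. Since $\alpha$ is the first zero of $t^a$, we have $W_{\alpha-1:1}v_{k-1}\ne0$ and $W_{\alpha:1}v_{k-1}=0$. Also $W_L^Tu_{k-1}=0$. The profile $t^b$ is positive after $\alpha$, so $K=W_{L-1:\alpha+1}$ has rank at least $k-1$. The matrix $W_{L-1:1}$ has rank $k-2$. By Lemma 3.2 with $\beta=L$, $W$ is a strict saddle.

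At $\varepsilon=0$ the point is separated and maximal, with $q<\min\{k,r\}$. Both $t^a$ and $t^b$ have interior zeros, so $\operatorname{rank}M=k-2=q$. By Lemma 3.1(c), it is a non-strict saddle. This proves (c).

The first equivalence follows from (a)–(c) and the continuity of $\gamma$. For the second, it remains to find a non-strict saddle when $C$ is of type II. Let $X$ have rank $k$. Take a diagonal solution whose first $k-1$ coordinates carry $\sigma_1,\dots,\sigma_{k-1}$, and whose last coordinate has profile $a-\min_ja_j$. Use $U=[u_1,\dots,u_{k-1},u_{k+1}]$ and $V=[v_1,\dots,v_{k-1},v_{k+1}]$ in (8). This gives a separated, maximal saddle, which is non-strict by (b). ∎

The two types achieve a uniform bound for opposite reasons. For type I, the interior factors stay uniformly invertible, so every maximal saddle has a definite amount of negative curvature. For type II, three factors lose rank together, so no maximal saddle has any. For the remaining imbalances, strict and non-strict maximal saddles can be arbitrarily close.

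Type I is an open condition that can be arranged at any scale without knowing $X$. For example, let each interior factor be $\rho>0$ times an orthogonal matrix, let $\|W_1\|_2<\rho$, and choose $W_L$ freely. Then $a_j=\rho^2-\|W_1\|_2^2>0$ at every interior index.

The dimension restriction in part (c) cannot simply be dropped. For $m=n=k=1$ and $L=3$, the imbalance $C=(-1,1)$ is of neither type. Yet $W_1^2=W_3^2=1+W_2^2$ on $\mathcal M_C$, so $\nabla_2J=0$ forces $E=0$, and there are no saddles.

## 4 Conclusion

The uniform bound of Valavi, Liu and Ramadge extends to every depth, for factors with a common inner dimension, on the invariant manifolds of types I and II. When $k<\min\{m,n\}$, these are exactly the manifolds on which it holds for every $X$. From three factors onward, perfect balance is a fragile case. The manifold $\mathcal M_0$ has a uniform bound, but for $r\ge k\ge2$, arbitrarily small indefinite imbalances destroy it. Type I imbalances give a bound that survives small perturbations of $C$ and covers every saddle.

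Our constants are exact for $C=0$ and for scalar imbalances of type I. We have not determined the exact constant for a general imbalance. The classification for $k\ge\min\{m,n\}$, and for unequal inner dimensions, is also left open here.
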